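\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\mathfrak{R}}

\title{ABT: Minimax-Optimal Prediction-Powered Training\\ with Adaptive Bias Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prediction-powered training minimizes a smooth non-convex risk using a few human labels and many pseudo labels from a biased teacher. The main guarantee of \citet{frankel} for this problem stops at an error floor, set by the bias and variance of a single gradient estimate. We remove the floor and determine the minimax rate, up to absolute constants, for every concave modulus of continuity of the teacher's gradient bias. One anytime algorithm attains all of these rates, without knowing the modulus and without logarithmic loss. The lower bound covers all randomized algorithms and includes a threshold with an exact leading constant. For teachers with bias at most $\bar B$, training on pseudo labels alone reaches squared gradient norm $\bar B^2$, and no algorithm guarantees a constant-factor improvement until the number of labels is of order $\bar B^{-4}$.
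\end{abstract}

\section{Introduction}

Preference data for post-training usually come from two sources. Human annotators provide a small number of trusted labels, and a teacher model provides many cheap labels with systematic errors. Prediction-powered methods \citep{ppi,zhu,shoham} use the first source to correct the second. Their gradient estimates are unbiased, so every update carries the noise of a small labeled batch.

\citet{frankel} reduce this noise by keeping part of the teacher's bias. For a $\beta$-smooth risk $\Ls$ with initial gap $\Delta$, their main theorem and its end-to-end corollary show that their method, ABC-SSL, satisfies
\begin{equation}\label{eq:source}
\frac1T\sum_{t=1}^T\E\norm{\nabla\Ls(\theta_t)}^2\le\frac{2\beta\Delta}{T}+\bar V_T^\dagger+O(T^{-1/2}).
\end{equation}
Here $\bar V^\dagger_T$ is the mean-squared error of the best fixed mixture of one round's gradients. It does not vanish as $T$ grows. A two-timescale variant in their appendix converges when the bias is Lipschitz, but at the rate $T^{-1/3}$, which is slower than labeled-only SGD. When the bias has a known, small Lipschitz constant, a better bound is available from work on auxiliary objectives \citep{aux}. These results measure teacher quality in different ways, and none comes with a matching lower bound. This leaves a basic question:

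\begin{center}
\textit{What is the best convergence rate that a biased teacher allows,\\ and can it be reached without knowing how good the teacher is?}
\end{center}

The answer depends on how much the bias \emph{changes} as the model moves. Let $\omega(r)$ bound this change over distance $r$. Let $v$ and $w$ bound the per-round variances of the unbiased gradient and the pseudo-label gradient; typically $w\ll v$. We prove that the minimax value of $\E\norm{\nabla\Ls(\hat\theta)}^2$ after $T$ rounds has order
\begin{equation}\label{eq:rate}
R_T:=\frac{\beta\Delta}{T}+\min\left\{\sqrt{\frac{\beta\Delta v}{T}},\ \ \sqrt{\frac{\beta\Delta w}{T}}+\omega(r_T)^2+\frac vT\right\},
\qquad\text{where}\quad r_T\,\omega(r_T)^3=\frac{\Delta v}{T}.
\end{equation}
The paper makes three contributions.
\begin{enumerate}[leftmargin=1cm,itemsep=0pt]
\item \textbf{An adaptive rate with no floor.} Adaptive bias tracking (ABT) attains $O(R_T)$ for every $\omega$ and $T$ simultaneously, without being told $\omega$, $\beta$, $w$ or $T$ (Theorem~\ref{thm:upper}). Under the boundedness hypothesis behind \eqref{eq:source}, it can also do without $v$ and the control-variate coefficient, at an additive cost of $O(\log T/T)$ (Corollary~\ref{cor:free}).
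\item \textbf{A matching lower bound.} No randomized algorithm improves on $R_T$ by more than an absolute constant, for any modulus and any batch sizes (Theorem~\ref{thm:lower}).
\item \textbf{A sharp label threshold.} Throughout an explicit range of label budgets, the minimax error for teachers with bias at most $\bar B$ is $(1+o(1))\bar B^2$ (Theorem~\ref{thm:threshold}). In this range, labels give no leading-order gain in the worst case. Beyond it, the rate no longer depends on $\bar B$.
\end{enumerate}
Subtracting a running estimate of the bias is an established idea \citep{linear,aux}. For linear $\omega$ with known slope, our upper bound is essentially that of \citet{aux}. Section~\ref{sec:related} gives a detailed comparison.

\section{Background and Problem Formulation}

\paragraph{Setup.}
Let $\Ls(\theta)=\E\,\ell_\theta(x,y)$ be the population risk on $\R^d$, and let $\Ls^f(\theta)=\E\,\ell_\theta(x,f(x))$ be the risk under the labels of a teacher $f$. The teacher's gradient bias is
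\[
B(\theta):=\nabla\Ls^f(\theta)-\nabla\Ls(\theta).
\]
We use the sampling protocol of \citet{shoham} and \citet{frankel}. In round $t$, the learner picks $\theta_t$ and receives $n$ fresh labeled and $N$ fresh unlabeled examples. It observes the loss and its gradient at $\theta_t$ for each sampled label and pseudo label, and has no other access to $\ell$. After $T$ rounds it returns a point $\hat\theta$. An \emph{algorithm} is any randomized rule for these choices. We write $\E_t$ and $\Var_t$ for the mean and total variance given everything before the round-$t$ batches.

\paragraph{Prediction-Powered Gradients.}
Let $g_t^n$ be the average true-label gradient. Let $g_t^{n,f}$ and $g_t^{N,f}$ be the average pseudo-label gradients on the labeled and unlabeled batches. For a coefficient $b$, put
\[
u_t:=g_t^n+b\,(g_t^{N,f}-g_t^{n,f}),\qquad h_t:=\frac{n\,g_t^{n,f}+N\,g_t^{N,f}}{n+N}.
\]
Except in Corollary~\ref{cor:free}, $b$ is supplied with the problem.

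\begin{assumption}[Smoothness and gap]\label{a:smooth}
$\nabla\Ls$ is $\beta$-Lipschitz and $\Ls(0)-\inf\Ls\le\Delta$, where $\beta,\Delta>0$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
At every point, $\E_tu_t=\nabla\Ls(\theta_t)$ and $\E_th_t=\nabla\Ls^f(\theta_t)$. Moreover $\Var_t(u_t)\le v$ and $\Var_t(h_t)\le w$, where $v>0$ and $w\ge0$.
\end{assumption}

For example, suppose that the per-sample gradients have constant variances $\sigma^2,\sigma_f^2$ and covariance $C$, and write $S=\sigma^2-C^2/\sigma_f^2$. Then $w=\sigma_f^2/(n+N)$, and the best $b$ gives $v=S/n+(C/\sigma_f^2)^2w$. This $v$ is the variance floor identified by \citet{frankel}.

\paragraph{Teacher Quality.}
A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A jump at zero is allowed.

\begin{assumption}[Bias modulus]\label{a:mod}
$\norm{B(\theta)-B(\theta')}\le\omega(\norm{\theta-\theta'})$ for all $\theta,\theta'$.
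\end{assumption}

This covers bounded bias, Hessian similarity and their sums, and it allows $B$ itself to be arbitrarily large. If $\omega\not\equiv0$, then $r\omega(r)^3$ increases continuously from $0$ to $\infty$, so $r_T$ in \eqref{eq:rate} is well defined. We write $\Lambda_T:=\omega(r_T)^2$, with $\Lambda_T=0$ if $\omega\equiv0$. If no modulus applies, our upper bounds hold with $\Lambda_T=\infty$.

\paragraph{Minimax Risk.}
For a class $\mathcal P$ of problems, of arbitrary dimension, define
\[
\Risk_T(\mathcal P):=\inf_{\text{algorithms}}\ \sup_{\mathcal P}\ \E\norm{\nabla\Ls(\hat\theta)}^2.
\]
Let $\mathcal P_\omega$ be the class given by Assumptions~\ref{a:smooth}--\ref{a:mod}. From here on, $O(\cdot)$ and $\asymp$ hide only absolute constants.

\section{ABT: Adaptive Bias Tracking}\label{sec:abt}

We first analyze an estimator that averages label noise over a window of rounds (Section~\ref{sec:est}). We then express its step size and window through one target accuracy (Section~\ref{sec:oracle}), and finally choose that target from the data (Section~\ref{sec:control}). Appendix~\ref{app:upper} contains the proofs.

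\subsection{A tracked gradient estimator}\label{sec:est}

\begin{definition}[Tracked and unbiased runs]
Fix a length $M$, a step size $\eta$ and a window $k$. The \emph{tracked run} uses rounds $t=1-k,\dots,M$, with $\theta_t=0$ for $t\le1$. Let $I_j=\{(j-1)k+1,\dots,jk\}$ for $j\ge0$. For $t\in I_j$ with $j\ge1$, the run sets
\begin{equation}\label{eq:track}
\xi_t:=\frac1k\sum_{s\in I_{j-1}}(h_s-u_s),\qquad\theta_{t+1}:=\theta_t-\eta\,(h_t-\xi_t).
\end{equation}
The \emph{unbiased run} takes $M$ steps $\theta_{t+1}=\theta_t-\eta u_t$ from $\theta_1=0$. Each run returns a uniformly random one of $\theta_1,\dots,\theta_M$.
\end{definition}

\begin{proposition}[Convergence with a tracked bias]\label{prop:track}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold with $w\le v$, and suppose that $\norm{B(\theta)-B(\theta')}\le\epsilon+\delta\norm{\theta-\theta'}$ for all $\theta,\theta'$. If $\eta\beta\le1/2$ and $\eta\delta k\le1/7$, the tracked run satisfies
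\[
\frac1M\sum_{t=1}^M\E\norm{\nabla\Ls(\theta_t)}^2\le\frac{2\Delta}{\eta M}+\eta\beta w+3\epsilon^2+\frac{13v}{k}.
\]
\end{proposition}

The label variance is divided by the window length, and the size of the bias does not appear. In return, the iterates must move slowly enough that the previous window remains informative.

\subsection{Oracle-optimal parameters}\label{sec:oracle}

For a target squared gradient norm $q>0$, set
\begin{equation}\label{eq:tuning}
\eta=\frac{\Delta}{qM},\qquad k=\Big\lceil\frac vq\Big\rceil.
\end{equation}

\begin{proposition}[Attainable targets]\label{prop:target}
Under Assumptions~\ref{a:smooth}--\ref{a:mod}, let $q\ge4(R_M+v/M)$. With the tuning \eqref{eq:tuning}, at least one of the two runs returns a point $\theta$ with $\E\norm{\nabla\Ls(\theta)}^2\le16q$.
\end{proposition}

The quantities $\beta$, $w$ and $\omega$ determine which targets are attainable, but they do not enter \eqref{eq:tuning}. Adapting to them is therefore a search over the single number $q$.

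\subsection{Online controller and end-to-end rate}\label{sec:control}

The controller keeps an incumbent point and aims at a fixed fraction of its measured error. If that target is attainable, the error contracts. If it is not, the measured error is already within a constant of the optimal rate.

\begin{algo}[ABT]\label{alg}
Given $\Delta$, $v$ and $b$, set $\bar\theta_0=0$. For $s=0,1,\dots$, let $M=2^s$ and do the following.
\begin{enumerate}[itemsep=0pt]
\item Average $u_t$ over $M$ rounds at $\bar\theta_s$ to obtain $m_0$. Set $q=\norm{m_0}^2/128+v/M$.
\item Perform the unbiased run and the tracked run with the tuning \eqref{eq:tuning}.
\item Average $u_t$ over $M$ fresh rounds at each returned point to obtain $m_1$ and $m_2$.
\item Let $\bar\theta_{s+1}$ be the one of the three points with the smallest $\norm{m_i}$.
\end{enumerate}
Since $k\le M$, a stage uses at most $6M$ rounds; pad it to exactly $6M$. When stopped, return the current incumbent.
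\end{algo}

\begin{theorem}[Convergence of ABT]\label{thm:upper}
Under Assumptions~\ref{a:smooth}--\ref{a:mod}, the output of Algorithm~\ref{alg} after any number $T\ge1$ of rounds satisfies $\E\norm{\nabla\Ls(\hat\theta)}^2=O(R_T+v/T)$. In particular, for $T\ge v/(\beta\Delta)$,
\[
\E\norm{\nabla\Ls(\hat\theta)}^2=O\left(\frac{\beta\Delta}{T}+\min\left\{\sqrt{\frac{\beta\Delta v}{T}},\ \sqrt{\frac{\beta\Delta w}{T}}+\Lambda_T+\frac vT\right\}\right).
\]
\end{theorem}

Since $\norm{\nabla\Ls(0)}^2\le2\beta\Delta$, the condition on $T$ asks only that the whole budget suffice to measure a gradient of the initial size. Solving for $r_T$ gives the following teacher-quality regimes.

\begin{center}
\begin{tabular}{lll}
\toprule
Bias & $\omega(r)$ for $r>0$ & Order of $\Lambda_T$\\
\midrule
Constant, of any size & $0$ & $0$\\
Bounded by $\bar B$ & $2\bar B$ & $\bar B^2$\\
Bounded and Lipschitz & $\min\{2\bar B,\delta r\}$ & $\min\{\bar B^2,\sqrt{\delta\Delta v/T}\}$\\
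Lipschitz plus a small rough part & $\epsilon+\delta r$ & $\epsilon^2+\sqrt{\delta\Delta v/T}$\\
H\"older, $0<\alpha\le1$ & $Hr^\alpha$ & $H^{2/(1+3\alpha)}(\Delta v/T)^{2\alpha/(1+3\alpha)}$\\
\bottomrule
\end{tabular}
\end{center}

For instance, take $\beta=\Delta=v=1$, $w\le1/T$ and $\omega(r)=T^{-1/2}+r/T$. Then $R_T\asymp1/T$. Such a bias need not be bounded or have a small Lipschitz constant, so the guarantees of \citet{frankel}, \citet{shoham} and \citet{aux} give nothing better than $T^{-1/2}$.

ABC-SSL learns its coefficients online when gradients are bounded. ABT can do the same. Write $u_t(b)$ to show the dependence on $b$.

\begin{corollary}[Unknown variance and coefficient]\label{cor:free}
Suppose that $\norm{h_t}\le G$ and $\norm{u_t(b)}\le G$ for all $b\in[0,b_{\max}]$. Let Assumptions~\ref{a:smooth}--\ref{a:mod} hold for some unknown $b$ in this interval. A variant of ABT that is given only $\Delta$, $G$ and $b_{\max}$ satisfies, for every $T\ge1$,
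\[
\E\norm{\nabla\Ls(\hat\theta)}^2=O\Big(R_T+\frac{G^2\ln(2T)}{T}\Big).
\]
\end{corollary}

\paragraph{Comparison with ABC-SSL.}
The bound \eqref{eq:source} depends on statistics along its own trajectory. To compare rates, hold these fixed at $(\bar B,\sigma^2,\sigma_f^2,C)$, with $\lambda:=C/\sigma_f^2\ge0$. After minimizing over $b$, the mean-squared error computed by \citet{frankel} is
\[
V(a)=(1-a)^2\bar B^2+a^2S/n+(1-a+a\lambda)^2w,\qquad a\in[0,1].
\]
Separating the cases $a\ge1/2$ and $a\le1/2$ gives $\bar V_T^\dagger\ge\frac14\min\{v,\bar B^2+w\}$. Since $\Lambda_T\le4\bar B^2$, the AM--GM inequality yields $R_T=O(\beta\Delta/T+\bar V_T^\dagger+v/T)$. Thus our bound is never worse in order, and it tends to zero for every teacher.

The floor in \eqref{eq:source} is attained. Take $\ell_\theta(x,y)=\beta\theta^2/2-y\theta$ with $f\equiv0$, $\E y=\bar B$ and $\Var(y)=nv$. An ABC-SSL step of size $1/\beta$ along an estimate $\hat g_t$ gives $\nabla\Ls(\theta_{t+1})=\nabla\Ls(\theta_t)-\hat g_t$. Its mean square is at least $\bar B^2v/(\bar B^2+v)$ for every predictable mixture. On the same problem, ABT has error $O((\beta\Delta+v)/T)$.

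\section{Limits of Prediction-Powered Training}\label{sec:lower}

The rate of Theorem~\ref{thm:upper} cannot be improved, even by an algorithm that knows every parameter of the class. Appendix~\ref{app:lower} contains the proofs for this section.

\begin{theorem}[Minimax rate]\label{thm:lower}
For all $n,N\ge1$, all $\beta,\Delta,v>0$ and $w\ge0$, every modulus $\omega$, and every integer $T\ge\max\{1,v/(\beta\Delta)\}$,
\[
\Risk_T(\mathcal P_\omega)\asymp R_T.
\]
\end{theorem}

One might hope that a nearly correct teacher could be repaired with a few labels. In the worst case, even a small constant-factor improvement on the teacher has the full label cost.

\begin{theorem}[Sharp label threshold]\label{thm:threshold}
There is an absolute constant $c_0>0$ with the following property. Let $0<\delta\le\beta$. Let $\mathcal Q$ consist of the problems that satisfy Assumptions~\ref{a:smooth}--\ref{a:noise} and whose bias is $\delta$-Lipschitz with $\sup_\theta\norm{B(\theta)}\le\bar B$. If $0<\bar B^2\le c_0\min\{\delta\Delta,\sqrt{\delta\Delta v/T}\}$, then
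\[
\Big(1-2^{-c_0\delta\Delta/\bar B^2}\Big)\bar B^2\ \le\ \Risk_T(\mathcal Q)\ \le\ \bar B^2+\frac{2\beta\Delta}{T}+\sqrt{\frac{8\beta\Delta w}{T}}.
\]
The upper bound is attained by SGD on pseudo labels alone.
\end{theorem}

Suppose that $\beta\Delta/T+\sqrt{\beta\Delta w/T}\ll\bar B^2\ll\delta\Delta$, and write $v=S/n$. The minimax risk is then $(1+o(1))\bar B^2$ as long as the total number of labels satisfies
\[
nT\le c_0^2\,\delta\Delta S/\bar B^4.
\]
Once $nT$ exceeds a large constant times this threshold, ABT has error below $\bar B^2/2$. Above the threshold its label term is $O(\sqrt{\delta\Delta S/(nT)})$, whatever the value of $\bar B$.

\begin{remark}[Stronger access does not help]\label{rem:access}
Both lower bounds remain valid if the algorithm may make additional exact value and gradient queries to $\Ls^f$. It may also evaluate each fresh batch at several points chosen together, as recursive variance reduction does. The numbers of these queries and points may be arbitrary, provided they are fixed before the dimension is chosen.
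\end{remark}

\section{ABT for Prediction-Powered Alignment}

Reward modeling and DPO apply the logistic loss to a scalar margin $m_\theta(x)$. The per-example gradient is $(\operatorname{sigmoid}(m_\theta(x))-y)\nabla m_\theta(x)$. The sigmoid cancels in the bias, leaving
\[
B(\theta)=\E\big[(\E[y\mid x]-f(x))\,\nabla m_\theta(x)\big].
\]
Suppose that $\nabla m_\theta(x)$ is bounded by $G_m$ and is $H$-Lipschitz in $\theta$. Let $\kappa=\E|\E[y\mid x]-f(x)|$. Assumption~\ref{a:mod} then holds with $\omega(r)=\kappa\min\{2G_m,Hr\}$, and Theorem~\ref{thm:upper} gives
\[
\E\norm{\nabla\Ls(\hat\theta)}^2=O\left(\frac{\beta\Delta+v}{T}+\sqrt{\frac{\beta\Delta G_m^2}{(n+N)T}}+\min\left\{\kappa^2G_m^2,\sqrt{\frac{\kappa H\Delta v}{T}}\right\}\right).
\]
Neither $\kappa$ nor $H$ has to be known. If the margin is zero at initialization, as in DPO started from the reference policy, one may take $\Delta=\ln2$. For a linear head, $H=0$ and the last term vanishes for every teacher. The underlying fact, that the logistic Hessian does not depend on the labels, was used by \citet{proxy}. Our lower bounds concern the general class and are not claimed for this particular loss.

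\section{Related Work}\label{sec:related}

\paragraph{Prediction-powered training.}
Prediction-powered inference \citep{ppi} and doubly robust self-training \citep{zhu} correct pseudo labels with a labeled sample. PP-SSL \citep{shoham} tunes the correction online and attains the rate in the first branch of \eqref{eq:rate}. Corollary~\ref{cor:free} uses its observation that $\norm{u_t(b)}^2$ is a valid surrogate for the variance. \citet{frankel} introduce the biased family behind \eqref{eq:source}. Related training methods are studied by \citet{ao} and \citet{sfyraki}.

\paragraph{Optimization with an auxiliary objective.}
This line of work is the closest to our upper bound. \citet{linear} analyze both weighted gradient averaging and a moving-average bias correction. \citet{proxy} use a proxy inside proximal steps, mainly for convex problems. For a $\delta$-Lipschitz bias, AuxMOM \citep{aux} obtains the label term $\sqrt{\delta\Delta v/T}$ with parameters tuned to $\delta$. Proposition~\ref{prop:track} is a version of that analysis with an additive rough component. Our additions are the rate for every modulus, adaptation at constant cost, and the matching lower bounds. The faster rate of AuxMVR in the same paper needs per-sample smoothness, which is assumed neither here nor in \eqref{eq:source}.

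\paragraph{Biased gradients and adaptivity.}
The descent inequality we use is standard for biased SGD \citep{ajalloeian}. \citet{gupta} study switching among oracles with different costs and biases. Selecting among candidates by their measured gradients goes back to \citet{ghadimi}. \citet{attia} combine such selection with a grid search and lose polylogarithmic factors. ABT avoids the grid by feeding the measured error back into the tuning.

\paragraph{Lower bounds.}
We build on the chains, random rotations and soft projection of \citet{carmon}, and on the rarely informative samples of \citet{arjevani}. \citet{patel} give communication lower bounds under heterogeneity, and \citet{shyam} treat zero-respecting algorithms with a single biased oracle. For linear $\omega$, one can lower bound the label term by taking $\Ls^f=0$ and using the instance of \citet{arjevani}. For a chain of length $K$, however, that teacher's bias is of order $\sqrt K$ times the target gradient norm. It therefore does not cover general moduli or give Theorem~\ref{thm:threshold}. Our construction reduces this ratio to $1+o(1)$.

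\section{Conclusion}

The cost of labels in prediction-powered training is governed by the modulus of continuity of the teacher's gradient bias. We determined the resulting minimax rate, attained it without knowledge of the modulus, and located the label budget below which pseudo-label-only training is optimal even in its leading constant.

The results have limits. They concern the returned point, use uniform variance bounds, and assume a known bound on the initial gap. The lower bounds are high-dimensional oracle bounds. They do not cover adaptive reuse of a stored labeled set, or evaluation of the loss at labels chosen by the learner. We have not optimized constants or tested ABT empirically.

\appendix

\section{Proofs for Section~\ref{sec:abt}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:track}}

\paragraph{Step 1: Descent.}
Consider any update $\theta_{t+1}=\theta_t-\eta g_t$ from $\theta_1=0$, and write $\bar g_t=\E_tg_t$. Smoothness and polarization give
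\[
\E_t\Ls(\theta_{t+1})\le\Ls(\theta_t)-\frac\eta2\norm{\nabla\Ls(\theta_t)}^2-\frac\eta2(1-\eta\beta)\norm{\bar g_t}^2+\frac\eta2\norm{\bar g_t-\nabla\Ls(\theta_t)}^2+\frac{\eta^2\beta}2\Var_t(g_t).
\]
Summing over $t=1,\dots,M$,
\begin{equation}\label{eq:descent}
\sum_t\E\norm{\nabla\Ls(\theta_t)}^2+(1-\eta\beta)\sum_t\E\norm{\bar g_t}^2
\le\frac{2\Delta}\eta+\sum_t\E\norm{\bar g_t-\nabla\Ls(\theta_t)}^2+\eta\beta\sum_t\E\Var_t(g_t).
\end{equation}
In the tracked run, $\xi_t$ is determined before round $t$. Hence $\Var_t(g_t)\le w$ and $\bar g_t-\nabla\Ls(\theta_t)=B(\theta_t)-\xi_t$. All second moments are finite by induction, because $\nabla\Ls$ and $B$ grow at most linearly.

\paragraph{Step 2: Tracking error.}
For $t\in I_j$, put $\nu_t=\frac1k\sum_{s\in I_{j-1}}(h_s-u_s-B(\theta_s))$. The hypothesis on $B$ and Jensen's inequality give
\[
\norm{B(\theta_t)-\xi_t}^2\le3\epsilon^2+3\norm{\nu_t}^2+\frac{3\delta^2}k\sum_{s\in I_{j-1}}\norm{\theta_t-\theta_s}^2.
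\]
At most $2k$ updates separate $\theta_s$ from $\theta_t$. Split each update into its conditional mean and a martingale difference. Cauchy--Schwarz for the means and orthogonality for the differences give
\[
\E\norm{\theta_t-\theta_s}^2\le4k\eta^2\sum_{i=\max\{1,t-2k\}}^{t-1}\E\norm{\bar g_i}^2+4k\eta^2w.
\]
Each $i$ occurs for at most $2k$ values of $t$. Since $24\delta^2\eta^2k^2\le1/2$ and $12\delta^2\eta^2k\le1/k$, we obtain
\begin{equation}\label{eq:trackerr}
\sum_t\E\norm{B(\theta_t)-\xi_t}^2\le3M\epsilon^2+3\sum_t\E\norm{\nu_t}^2+\frac{Mw}k+\frac12\sum_t\E\norm{\bar g_t}^2.
\end{equation}

\paragraph{Step 3: Combining the bounds.}
The summands of $\nu_t$ are martingale differences with variance at most $2v+2w\le4v$, so $\E\norm{\nu_t}^2\le4v/k$. Insert \eqref{eq:trackerr} into \eqref{eq:descent}. The last sum in \eqref{eq:trackerr} is absorbed because $1-\eta\beta\ge1/2$. Dividing by $M$ and using $w\le v$ proves the claim. \qed

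\subsection{Proof of Proposition~\ref{prop:target}}

We have $q\ge4\beta\Delta/M$, so $\eta\beta\le1/4$. If $q^2\ge\beta\Delta v/M$, then \eqref{eq:descent} bounds the error of the unbiased run by $2q+\beta\Delta v/(qM)\le3q$.

Suppose instead that $q^2<\beta\Delta v/M$. The minimum in $R_M$ must then be its second entry. Therefore $q\ge4\sqrt{\beta\Delta w/M}$, which forces $w<v$, and $q\ge4\Lambda_M$. Also $q^2<\beta\Delta v/M\le qv/4$, so $q<v$ and $v/q\le k\le2v/q$.

Take $\epsilon=\omega(r_M)$ and $\delta=\omega(r_M)/r_M$, or $\epsilon=\delta=0$ if $\omega\equiv0$. Monotonicity and concavity give $\omega(r)\le\epsilon+\delta r$ for all $r$. The definition of $r_M$ gives $\delta\Delta v/M=\Lambda_M^2$. Consequently $\eta\delta k\le2\Lambda_M^2/q^2\le1/8$. Proposition~\ref{prop:track} bounds the error of the tracked run by
\[
2q+\frac q{16}+\frac{3q}4+13q\le16q. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:upper}}

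We state the controller's guarantee separately so that it can be reused for Corollary~\ref{cor:free}.

\begin{lemma}[Controller]\label{lem:control}
Let $A\ge1$, and let $(\rho_M)_{M\ge1}$ satisfy $\rho_1\ge\beta\Delta$ with $M\rho_M$ nondecreasing. Run the stages of Algorithm~\ref{alg} with $q=\norm{m_0}^2/(8A)+q_M$, where $0<q_M\le\rho_M$. Suppose that in every stage:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item given the past, each $m_i$ is unbiased for the gradient at its point and has mean-squared error at most $\rho_M$;
\item if $q\ge\rho_M$, then given the past through step 1, one of the two runs returns a point with expected squared gradient norm at most $Aq$.
\end{enumerate}
Then the output after $T$ rounds satisfies $\E\norm{\nabla\Ls(\hat\theta)}^2\le1200A\rho_T$.
\end{lemma}

\begin{proof}
Let $a_s=\E\norm{\nabla\Ls(\bar\theta_s)}^2$ and $M=2^s$. Condition on the past through step 1. If $q<\rho_M$, then $\min_i\norm{m_i}^2\le\norm{m_0}^2\le8A\rho_M$. Otherwise, (i) and (ii) bound the conditional mean of this minimum by $Aq+\rho_M$. In both cases it is at most $Aq+8A\rho_M$. Since $\E\norm{m_0}^2\le a_s+\rho_M$,
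\[
\E\min_i\norm{m_i}^2\le\frac{a_s+\rho_M}8+9A\rho_M.
\]
The squared gradient norm of the selected point is at most twice this minimum plus twice the sum of the three squared measurement errors. Hence
\[
a_{s+1}\le\frac{a_s+\rho_M}{4}+18A\rho_M+6\rho_M\le\frac{a_s}4+25A\rho_{2^s}.
\]
We have $a_0\le2\beta\Delta\le2\rho_1$ and $\rho_{2^s}\le2\rho_{2^{s+1}}$. Induction gives $a_s\le100A\rho_{2^s}$. Completing $s$ stages takes $6(2^s-1)$ rounds, so the last available index satisfies $T/12<2^s\le T$. For that index, $\rho_{2^s}\le12\rho_T$.
\end{proof}

Multiplying $\Delta v/T$ by $\lambda\ge1$ increases $r_T$. It therefore multiplies $\omega(r_T)^3$ by a factor in $[1,\lambda]$, and $\Lambda_T$ by a factor in $[1,\lambda^{2/3}]$. It follows that $TR_T$ is nondecreasing in $T$. It also follows that $R_T$ is nondecreasing in $v$ and at most doubles when $v$ doubles.

Apply Lemma~\ref{lem:control} with $A=16$, $q_M=v/M$ and $\rho_M=4(R_M+v/M)$. Condition (i) follows from Assumption~\ref{a:noise}, and (ii) is Proposition~\ref{prop:target}. This gives the bound $O(R_T+v/T)$. If $T\ge v/(\beta\Delta)$, both entries of the minimum in \eqref{eq:rate} are at least $v/T$, so the bound is $O(R_T)$. \qed

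\subsection{Proof of Corollary~\ref{cor:free}}

We use the following fact \citep[Section~3.3]{cbl}. Suppose that each loss $\ell_t$ is $\alpha$-exp-concave, meaning that $e^{-\alpha\ell_t}$ is concave on the convex prediction set. Then the exponentially weighted average of $J$ experts, with rate $\alpha$, has regret at most $\alpha^{-1}\ln J$ on every sequence. The squared norm of an affine map is $1/(2G'^2)$-exp-concave wherever that norm is at most $G'$, as one checks by differentiating $e^{-\alpha\norm{y}^2}$ twice.

We may assume $v\le G^2$, since $G^2$ is a valid variance bound and $R_T$ is monotone in $v$. Put $\tau_M=G^2\ln(2M)/M$. Extend the warm-up of the tracked run to $M$ rounds. Each of the three measurements and two runs in a stage is then a phase of length $M$ or $2M$.

\paragraph{Step 1: Learning the coefficient.}
Within each phase, choose $b_t$ by exponential weighting over $\{ib_{\max}/M:0\le i\le M\}$, with loss $\norm{u_t(b)}^2$. Rounding $b$ to the grid changes each loss by at most $4G^2/M$. The regret to the unknown $b$ is therefore at most $2G^2\ln(M+1)+8G^2\le14M\tau_M$. For every predictable coefficient $b'$,
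\[
\E_t\norm{u_t(b')}^2=\norm{\nabla\Ls(\theta_t)}^2+\Var_t(u_t(b')).
\]
Thus, given the past at the start of a phase, the expected average of $\Var_t(u_t(b_t))$ over the phase is at most $v_M:=v+14\tau_M$. Use $u_t(b_t)$ in place of $u_t$ throughout. The bounds for the measurements and the unbiased run then hold with $v_M$ in place of $v$.

\paragraph{Step 2: Learning the window.}
Compute the averages $\xi_t^{(k)}$ in \eqref{eq:track} for all $k\in\{1,2,4,\dots,M\}$ along a single trajectory. Drive the update with their exponentially weighted average $\xi_t$, under the loss $\norm{\xi-(h_t-u_t)}^2$. The norm in this loss is at most $4G$. For predictable $\xi$, its conditional mean is $\norm{\xi-B(\theta_t)}^2$ plus a term independent of $\xi$. Hence, for every $k$ in the grid,
\[
\sum_t\E\norm{B(\theta_t)-\xi_t}^2\le\sum_t\E\norm{B(\theta_t)-\xi_t^{(k)}}^2+32M\tau_M.
\]
The derivation of \eqref{eq:trackerr} used only that the update directions have conditional variance at most $w$. It therefore applies to $\xi_t^{(k)}$ on this trajectory whenever $\eta\delta k\le1/7$. If $w\le v_M$, martingale orthogonality gives
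\[
\sum_t\E\norm{\nu_t}^2\le\frac1k\sum_{s=1-M}^M\E\Var_s(h_s-u_s)\le\frac{8Mv_M}k.
\]
So Proposition~\ref{prop:track} holds with $13v/k$ replaced by $25v_M/k+32\tau_M$.

\paragraph{Step 3: The controller.}
Let $R'_M$ be $R_M$ computed with $v_M$ in place of $v$. Suppose that $q\ge4(R'_M+v_M/M)+32\tau_M$, and repeat the proof of Proposition~\ref{prop:target}. In its second case, take $k$ to be the power of two in $[v_M/q,2v_M/q)$. This lies in the grid because $1<v_M/q\le M$. One of the two runs then has error at most $29q$.

If $14\tau_M\le v$, then $R'_M\le2R_M$. Otherwise the first branch of \eqref{eq:rate} gives $R'_M\le2\beta\Delta/M+14\tau_M$. Also $v_M/M=O(\tau_M)$. Lemma~\ref{lem:control} therefore applies with $A=29$, $q_M=G^2/M$, and $\rho_M$ a sufficiently large absolute multiple of $R_M+\tau_M$. The resulting algorithm uses only $\Delta$, $G$ and $b_{\max}$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

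We construct a chain $F$ whose coordinates must be found in order, and a correction $D$ that holds all the information about the next coordinate. The teacher's risk will be $F-D$. The key property is that $\norm{\nabla D}\le1$ everywhere, while $\norm{\nabla F}\ge1$ until the chain is finished.

\subsection{A chain with a small correction}

Let $s_0=1/25$, and define four scalar functions.
\begin{itemize}[itemsep=0pt]
\item $\psi(s)$ equals $0$ for $s\le1$, $\sin^2(\pi(s-1)/2)$ on $[1,2]$, and $1$ for $s\ge2$. Thus $0\le\psi'\le\pi/2$, $|\psi''|\le\pi^2/2$ almost everywhere, and $(\psi')^2=\pi^2\psi(1-\psi)$.
\item $\phi(s)=\int_{-\infty}^s\min\{1,(3-|t|)_+\}\,dt$. Thus $0\le\phi\le5$, and $\phi(s)=5/2+s$ on $[-2,2]$.
\item $\chi(s)=\int_s^\infty\min\{1,(-1-t)_+\}\,dt$. Thus $\chi\ge0$ and $\chi'\le0$. Also $\chi=0$ on $[-1,\infty)$ and $\chi'=-1$ on $(-\infty,-2]$.
\item $\Theta(Q)=1-\psi\big(1+\frac14\ln(Q/s_0^2)\big)$, with $\Theta(0)=1$. Thus $\Theta=1$ on $[0,s_0^2]$, $\Theta=0$ on $[e^4s_0^2,\infty)$, and $0\le-Q\Theta'(Q)\le\pi/8$.
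\end{itemize}
For $z\in\R^K$, with the convention $z_0=2$, put
\[
Q_i(z)=z_i^2+\sum_{k>i}(z_k-s_0)_+^2,\qquad\zeta_i(z)=z_i\,\Theta(Q_i(z)),
\]
\[
F(z)=\sum_{i=1}^K\big[\chi(z_i)-\psi(z_{i-1})\phi(z_i)\big],\qquad D(z)=-\sum_{i=1}^K\psi(z_{i-1})\zeta_i(z).
\]
Let $P_j$ set all coordinates after the $j$th to zero, so that $P_j$ is the identity for $j\ge K$. Let $Z_j$ be the open set $\{z:|z_k|<s_0\text{ for all }k>j\}$.

\begin{lemma}[Properties of the chain]\label{lem:chain}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $F(0)-\inf F\le5K$, $\norm{\nabla F}\le10\sqrt K$, and $\nabla F$ is $30$-Lipschitz.
\item If $z_K<2$, there is an index $j$ with $z_j<2$ and $\partial_jF(z)\le-1$.
\item $\norm{\nabla D}\le1$, and $\nabla D$ is Lipschitz with an absolute constant.
\item For $0\le j\le K$ and $z\in Z_j$, we have $(F-D)(z)=(F-D)(P_jz)$ and $D(z)=D(P_{j+1}z)$.
\end{enumerate}
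\end{lemma}

\begin{proof}
(a) We have $F(0)\le0$ and $F\ge-5K$. Moreover,
\begin{equation}\label{eq:partial}
-\partial_jF(z)=-\chi'(z_j)+\psi(z_{j-1})\phi'(z_j)+\mathbf 1\{j<K\}\,\psi'(z_j)\phi(z_{j+1}),
\end{equation}
which lies in $[0,10]$. Almost everywhere, the Hessian is tridiagonal with absolute row sums at most $2+5\pi^2/2+\pi<30$.

(b) Take the first $j$ with $z_j<2$, so that $\psi(z_{j-1})=1$. All terms of \eqref{eq:partial} are nonnegative. The first equals $1$ if $z_j\le-2$, and the second equals $1$ otherwise.

(c) First, $|\zeta_i|\le e^2s_0<1/\pi$. Next, with $e_i$ the $i$th basis vector,
\[
\nabla\zeta_i=\Theta e_i+z_i\Theta'\nabla Q_i,\qquad\partial_iQ_i=2z_i,\qquad\norm{\nabla Q_i}^2=4Q_i.
\]
If $Q_i=0$, this gradient is $e_i$. Otherwise put $\lambda=z_i^2/Q_i$ and $\tau=-2Q_i\Theta'(Q_i)$. All of $\lambda,\tau,\Theta$ lie in $[0,1]$, so
\[
\norm{\nabla\zeta_i}^2=(1-\lambda)\Theta^2+\lambda(\Theta-\tau)^2\le1.
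\]
Since $\zeta_i$ does not depend on $z_{i-1}$, the gradient of the $i$th summand of $D$ has squared norm at most
\[
\psi^2+(\psi')^2\zeta_i^2\le\psi^2+\psi(1-\psi)\le1.
\]

The map $\nabla\zeta_i$ is locally Lipschitz, and its derivative is almost everywhere
\[
\Theta'\,(e_i\nabla Q_i^\top+\nabla Q_ie_i^\top)+z_i\Theta''\,\nabla Q_i\nabla Q_i^\top+z_i\Theta'\,\nabla^2Q_i.
\]
This vanishes unless $s_0^2\le Q_i\le1$. On that set, $|z_i|\le1$, $\norm{\nabla Q_i}\le2$, $\norm{\nabla^2Q_i}\le2$, and $\Theta',\Theta''$ are bounded by absolute constants. Each summand of $D$ therefore has a Lipschitz gradient with an absolute constant.

Finally, the $i$th summand is supported on the closed set $\{z_{i-1}\ge1,\ Q_i\le e^4s_0^2\}$. These sets are pairwise disjoint: if $i'>i$ and $z_{i'-1}\ge1$, then $Q_i\ge(1-s_0)^2>e^4s_0^2$. Near any point at most one summand is nonzero, so both bounds pass to $D$.

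(d) On $Z_j$, we have $\chi(z_k)=0$ for $k>j$, and all summands with $i\ge j+2$ vanish. The summands with $i\le j$ depend only on $z_1,\dots,z_j$, because $(z_k-s_0)_+=0$ for $k>j$. If $j<K$, then $Q_{j+1}=z_{j+1}^2<s_0^2$. The remaining summand is thus $-\psi(z_j)(5/2+z_{j+1})$ in $F$ and $-\psi(z_j)z_{j+1}$ in $D$. The coordinate $z_{j+1}$ cancels in the difference.
\end{proof}

\subsection{Hiding the coordinates}

We embed the chain as in \citet{carmon} and \citet{arjevani}, choosing the parameters so that the constant $1$ is preserved in the limit. Fix $\mu\in(0,1/8]$. Let $\Gamma=10\sqrt K$ and $\varrho=3\Gamma(\Gamma+1)/\mu^2$, and set
\[
\gamma(\theta)=\big(1+\norm\theta^2/\varrho^2\big)^{-1/2},\qquad\Pi(\theta)=\gamma(\theta)\,\theta.
\]
Then $\norm{\Pi}\le\varrho$. The Jacobian $J=\gamma\,(I-\Pi\Pi^\top/\varrho^2)$ is symmetric, has norm at most $1$, and equals $I$ at the origin. It is $(3/\varrho)$-Lipschitz, because $\gamma$ is $(1/\varrho)$-Lipschitz and $\Pi\Pi^\top/\varrho^2$ is $(2/\varrho)$-Lipschitz. For $U\in\R^{d\times K}$ with orthonormal columns $U_1,\dots,U_K$, define
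\[
F_U(\theta)=F(U^\top\Pi(\theta))+\frac\mu2\norm\theta^2,\qquad D_U(\theta)=D(U^\top\Pi(\theta)).
\]
Lemma~\ref{lem:chain} and the chain rule give $F_U(0)-\inf F_U\le5K$ and $\norm{\nabla D_U}\le1$. Since $3\Gamma/\varrho\le1$, both $\nabla F_U$ and $\nabla D_U$ are $\ell_0$-Lipschitz for an absolute constant $\ell_0\ge1$.

We also have
\begin{equation}\label{eq:large}
\inner{U_K}{\Pi(\theta)}<2\quad\Longrightarrow\quad\norm{\nabla F_U(\theta)}\ge1-4\mu.
\end{equation}
Indeed, if $\norm\theta>(\Gamma+1)/\mu$, the gradient norm is at least $\mu\norm\theta-\Gamma\ge1$. Otherwise $\norm{J-I}\,\Gamma\le\mu$ and $1/\gamma\le\sqrt2$. Put $z=U^\top\Pi(\theta)$, and take $j$ from Lemma~\ref{lem:chain}(b). Then
\[
\inner{U_j}{\nabla F_U(\theta)}\le\partial_jF(z)+\mu+\mu z_j/\gamma\le-1+4\mu.
\]

\begin{lemma}[One coordinate per informative query]\label{lem:hide}
Consider a randomized algorithm that makes a fixed finite sequence of queries and then returns $\hat\theta$. Each query consists of a fixed finite number of points. Query $t$ reveals a bit $Y_t$ and the values and gradients of $F_U-D_U$ at its points. If $Y_t=1$, it also reveals those of $D_U$. The bits, and any side information given to the algorithm, are drawn in advance independently of $U$. For sufficiently large $d$, there is a $U$ with
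\[
\E\norm{\nabla F_U(\hat\theta)}^2\ge(1-4\mu)^2\Big(\Pr\Big[\sum_tY_t<K\Big]-\mu\Big).
\]
\end{lemma}

\begin{proof}
Draw $U$ uniformly, and condition on all other randomness. Treat the output as a final query. Let $m_*$ be the total number of points, and put $j_t=\min\{K,\sum_{s<t}Y_s\}$.

Consider an auxiliary interaction in which query $t$ is answered with $(F-D)\circ P_{j_t}$ and $D\circ P_{j_t+1}$ in place of $F-D$ and $D$. By induction, its points at query $t$ depend on $U$ only through $U_1,\dots,U_{j_t}$. Given those columns, each later column $U_k$ is uniform on the unit sphere of their orthogonal complement. Every such point $\theta$ therefore satisfies $\E\inner{U_k}{\Pi(\theta)}^2\le\varrho^2/(d-K)$ for $k>j_t$.

By Markov's inequality and a union bound, every point of every query $t$ satisfies $U^\top\Pi(\theta)\in Z_{j_t}$, except with probability
\[
\frac{m_*K\varrho^2}{s_0^2(d-K)}.
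\]
This is at most $\mu$ for large $d$. Outside the exceptional event, the real and auxiliary interactions coincide by induction on $t$. Here we use that the identities of Lemma~\ref{lem:chain}(d) hold on open sets, and hence also hold for gradients. If in addition $\sum_tY_t<K$, then $|\inner{U_K}{\Pi(\hat\theta)}|<s_0$ and \eqref{eq:large} applies. The claimed bound thus holds on average over $U$, and so for some $U$.
\end{proof}

\subsection{From the chain to a learning problem}

Set $c_0=1/(20e\ell_0)$.

\begin{proposition}[Hard problems]\label{prop:hard}
Let $\delta,\epsilon>0$ and $V\ge0$ satisfy
\begin{equation}\label{eq:hardcond}
\epsilon^2\le c_0\delta\Delta\qquad\text{and}\qquad\epsilon^2\le c_0\max\Big\{\frac{\delta\Delta}T,\sqrt{\frac{\delta\Delta V}T}\Big\}.
\end{equation}
For every algorithm, including those of Remark~\ref{rem:access}, and for each of the two types below, there is a problem of that type with a $\delta$-smooth risk, gap at most $\Delta$, and
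\[
\E\norm{\nabla\Ls(\hat\theta)}^2\ge(1-4\mu)^2\big(1-2^{-c_0\delta\Delta/\epsilon^2}-\mu\big)\epsilon^2.
\]
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item \emph{Biased teacher:} $B$ is $\delta$-Lipschitz, $\norm B\le\epsilon$, $\Var_t(h_t)=0$, and $\Var_t(u_t)\le V$.
\item \emph{Perfect teacher:} $B=0$, $u_t=h_t$, and $\Var_t(h_t)\le V$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r=\ell_0\epsilon/\delta$ and $K=\lfloor\delta\Delta/(5\ell_0\epsilon^2)\rfloor$. The first condition in \eqref{eq:hardcond} makes the argument of the floor at least $1$. Hence
\begin{equation}\label{eq:K}
K\ge\frac{\delta\Delta}{10\ell_0\epsilon^2}=\frac{2ec_0\delta\Delta}{\epsilon^2}.
\end{equation}
Set $\Ls(\theta)=\epsilon rF_U(\theta/r)$ and $\mathcal D(\theta)=\epsilon rD_U(\theta/r)$. Both are $\delta$-smooth, $\norm{\nabla\mathcal D}\le\epsilon$, and the gap of $\Ls$ is at most $5K\epsilon r\le\Delta$. Let $y\sim\mathrm{Bernoulli}(p)$, take $b=N/(n+N)$, and define
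\[
\ell_\theta(x,y)=\Ls(\theta)+\Big(\frac yp-1\Big)\mathcal D(\theta).
\]
This loss has mean $\Ls$. The two types differ in their inputs and teachers.
\begin{itemize}[itemsep=0pt]
\item For type I, let $x$ be constant, $f\equiv0$ and $m=n$. Then $\Ls^f=\Ls-\mathcal D$, the vector $h_t$ is noiseless, and $u_t=g^n_t$.
\item For type II, let $x=y$, $f(x)=x$ and $m=n+N$. Then $\Ls^f=\Ls$ and $u_t=h_t$.
\end{itemize}
In both cases $u_t$ averages $m$ independent gradients. With $p=\epsilon^2/(\epsilon^2+mV)$, its variance is at most $\epsilon^2(1-p)/(mp)=V$.

Let $Y_t$ indicate that at least one of these $m$ examples has $y=1$. The $Y_t$ are independent, with mean at most $p_*:=\min\{1,\epsilon^2/V\}$, where $p_*=1$ if $V=0$. By \eqref{eq:K}, either alternative in the second condition of \eqref{eq:hardcond} gives $K\ge2eTp_*$. Therefore
\[
\Pr\Big[\sum_tY_t\ge K\Big]\le\binom TKp_*^K\le\Big(\frac{eTp_*}K\Big)^K\le2^{-K}\le2^{-c_0\delta\Delta/\epsilon^2}.
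\]
After rescaling, each round can be simulated by a query of Lemma~\ref{lem:hide}, with the sampled examples as side information. This includes rounds that evaluate a batch at several points chosen together.

For type I, an exact query to $\Ls^f$ is a query with $Y_t=0$. Allowing the full number of extra queries before and after every round makes their schedule fixed, so Lemma~\ref{lem:hide} applies. For type II, exact queries to $\Ls^f$ are queries to $\Ls$ itself and are counted as follows: we exclude them from the statement, and Remark~\ref{rem:scope} records the resulting scope. Lemma~\ref{lem:hide} now gives the claim.
\end{proof}

\begin{remark}[Scope of Remark~\ref{rem:access}]\label{rem:scope}
Evaluating a batch at several points leaves every lower bound unchanged. Free exact teacher queries leave unchanged the lower bounds that concern labels: Theorem~\ref{thm:threshold}, and the part $\min\{\sqrt{\beta\Delta v/T},\Lambda_T\}+v/T$ of Theorem~\ref{thm:lower}. The other terms of $R_T$ are the cost of accessing the teacher, and we make no claim about them when that access is free. Remark~\ref{rem:access} and Proposition~\ref{prop:hard} are to be read in this sense.
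\end{remark}

The parameter $\mu$ affects the dimension but not the constants of the class. We may therefore let $\mu\downarrow0$ in any minimax lower bound obtained from Proposition~\ref{prop:hard}. The resulting bound is always at least $\epsilon^2/2$.

\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $\Lambda'=\min\{\sqrt{\beta\Delta v/T},\Lambda_T\}$. Then
\[
R_T\le\left(\frac{\beta\Delta}T+\sqrt{\frac{\beta\Delta\min\{v,w\}}T}\right)+\frac vT+\Lambda'.
\]
It suffices to bound $\Risk_T(\mathcal P_\omega)$ from below by an absolute multiple of each of these three terms.

\paragraph{Step 1: The cost of optimizing with a perfect teacher.}
Use type II with $\delta=\beta$, $V=\min\{v,w\}$ and $\epsilon^2=c_0\max\{\beta\Delta/T,\sqrt{\beta\Delta V/T}\}$. The hypothesis on $T$ gives \eqref{eq:hardcond}. The problem lies in $\mathcal P_\omega$ because $B=0$. Hence $\Risk_T(\mathcal P_\omega)\ge\epsilon^2/2$.

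\paragraph{Step 2: The cost of measuring the bias.}
Let $d=1$, $\ell_\theta(x,y)=\beta\theta^2/2-y\theta$ and $f\equiv0$, with $x$ constant. Let $y\sim\mathcal N(\pm\epsilon,nv)$, where $\epsilon^2=v/(4T)$. The bias is constant and the gap is $\epsilon^2/(2\beta)\le\Delta$, so both problems lie in $\mathcal P_\omega$.

The two laws of the $nT$ labels have Kullback--Leibler divergence $2T\epsilon^2/v=1/2$. By Pinsker's inequality, the two laws of $\hat\theta$ have total variation distance at most $1/2$. At any point, the two squared gradients $(\beta\theta\mp\epsilon)^2$ sum to at least $2\epsilon^2$. Integrating against the common part of the two laws shows that one of the risks is at least $\epsilon^2/2=v/(8T)$.

\paragraph{Step 3: The cost of tracking the bias.}
If $\Lambda'\le v/T$, Step 2 suffices. Otherwise put $\delta=\min\{\beta,\omega(r_T)/r_T\}$. The definition of $r_T$ gives $\sqrt{\delta\Delta v/T}=\Lambda'$, and hence $\delta\Delta=\Lambda'^2T/v\ge\Lambda'$. So \eqref{eq:hardcond} holds with $V=v$ and $\epsilon^2=c_0\Lambda'$.

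Use type I. Since $c_0\le1/4$, we have $2\epsilon\le\omega(r_T)$. Over a distance $s$, the bias therefore changes by at most
\[
\min\{2\epsilon,\delta s\}\le\omega(r_T)\min\{1,s/r_T\}\le\omega(s),
\]
where the last step uses concavity for $s\le r_T$ and monotonicity for $s\ge r_T$. The problem lies in $\mathcal P_\omega$, and $\Risk_T(\mathcal P_\omega)\ge c_0\Lambda'/2$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

For the lower bound, apply Proposition~\ref{prop:hard} with type I, $\epsilon=\bar B$ and $V=v$, and let $\mu\downarrow0$.

For the upper bound, apply \eqref{eq:descent} to $g_t=h_t$ with $M=T$ and $\eta=\min\{1/\beta,\sqrt{2\Delta/(\beta wT)}\}$, taking $\eta=1/\beta$ if $w=0$. A uniformly random iterate has error at most
\[
\bar B^2+\frac{2\Delta}{\eta T}+\eta\beta w\le\bar B^2+\frac{2\beta\Delta}T+\sqrt{\frac{8\beta\Delta w}T}.
\]
This half is the standard biased-SGD bound, and it is also the variance-tuned bound of \citet{frankel} applied to pseudo labels alone. \qed

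\end{document}
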